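\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\E}{{\mathcal E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\begin{document}
\title[Chung's LIL for degenerate $U$-statistics]
{Chung's Law of the Iterated Logarithm for Degenerate $U$-Statistics of Weakly Dependent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Chung's law of the iterated logarithm for degenerate bivariate $U$-statistics of absolutely regular sequences, with no smoothness condition on the kernel and no decay condition on its eigenvalues. The norming depends on the whole spectrum. We find it by determining the small deviations of $\sum_j\lambda_j(W_j(t)^2-t)$ for arbitrary square summable $(\lambda_j)$. For the Hodges--Lehmann kernel the norming is $n\log\log\log n/(4\log\log n)$.
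\end{abstract}
\maketitle

\section{Introduction}

For a sequence or process $S$ write $S_t^*=\sup_{u\le t}|S_u|$. We say that $(S_n)_{n\ge1}$ obeys Chung's law of the iterated logarithm (LIL) with norming constants $a_n$ if
\[
\liminf_{n\to\infty}\frac{S_n^*}{a_n}=1
\]
almost surely (a.s.). Chung \cite{chung} proved this in 1948 for sums of standardized i.i.d.\ variables with a third moment, where $a_n=\pi\sqrt{n/(8\log\log n)}$. Jain and Pruitt \cite{jp} showed that second moments suffice, and the invariance principles of Philipp and Stout \cite{ps} carry the result over to weakly dependent sums. The ordinary LIL and Chung's LIL together describe how large and how small $S_n^*$ can be.

This paper is concerned with the sums
\[
Q_n=\sum_{1\le i<j\le n}h(X_i,X_j),
\]
where $(X_n)_{n\in\Z}$ is a stationary real sequence with marginal distribution $F$. The kernel $h$ is measurable, symmetric and degenerate, meaning that $\int h(x,y)\,dF(y)=0$ for almost all $x$. By the Hoeffding decomposition, $Q_n$ is what remains of a general bivariate $U$-statistic after its constant and linear terms have been removed.

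\begin{example}\label{ex1}
For centered observations, $h(x,y)=xy$ is degenerate and has rank one.
\end{example}

\begin{example}\label{ex2}
Let $F$ be uniform on $[0,1]$. The Cram\'er--von Mises kernel $h(x,y)=\int_0^1(1_{\{x\le t\}}-t)(1_{\{y\le t\}}-t)\,dt$ has eigenvalues $(\pi j)^{-2}$. The degenerate part of Gini's kernel $|x-y|$ is $-2h$.
\end{example}

\begin{example}\label{ex3}
Let $F$ be continuous and symmetric about $t$. The kernel $1_{\{x+y\le2t\}}$ underlies the Hodges--Lehmann estimator and Wilcoxon's signed rank test. In the variables $u=F(x)$, $v=F(y)$, its degenerate part is almost everywhere
\[
1_{\{u+v\le1\}}+u+v-\frac32=-\sum_{j\ge1}\frac{\sin2\pi j(u+v)}{\pi j}.
\]
The eigenvalues are $\pm1/(2\pi j)$.
\end{example}

The large values of $Q_n$ are well understood. For i.i.d.\ data and a square integrable kernel, Dehling, Denker and Philipp \cite{ddp} and Dehling \cite{deh} showed that $\limsup Q_n/(n\log\log n)$ is the top of the spectrum of $h$. Necessary and sufficient conditions for the bounded LIL are due to Gin\'e, Kwapie\'n, Lata{\l}a and Zinn \cite{gklz} and to Adamczak and Lata{\l}a \cite{al}. Time-uniform upper boundaries were recently given in \cite{chl}. Kanagawa and Yoshihara \cite{ky} treated mixing data under a decay condition on the eigenvalues. Dehling and Wendler \cite{dw} dispensed with that condition, obtained $Q_n=o(n\log^{3/2}n\log\log n)$ a.s.\ for sufficiently fast mixing, and deduced the LIL for nondegenerate $U$-statistics. See \cite{gir} for recent weak limit theorems under absolute regularity.

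We know of no result on how small $Q_n^*$ can be, even for independent data. The difficulty is to estimate the probability that the limit process, a second order Gaussian chaos, stays in a narrow strip. R\'emillard \cite{rem}, Kuelbs and Li \cite{kl} and Dobbs and Melcher \cite{dm} studied this for stochastic areas, which are skew-symmetric chaoses. Their work uses the fact that an area is a Brownian motion run with an independent clock. For a symmetric kernel the clock is not independent. To stay in the strip the process has to slow its clock down, and doing so creates a drift which must be compensated. A similar balance between oscillation and drift was found for L\'evy processes by Aurzada and Dereich \cite{ad}.

We solve this small deviation problem for every square summable spectrum and derive Chung's LIL. For independent data the three examples lead to the three different orders
\[
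\frac{n}{\sqrt{\log\log n}},\qquad\frac{n}{\log\log n},\qquad\frac{n\log\log\log n}{\log\log n},
\]
although the ordinary LIL has the order $n\log\log n$ in all of them.

Let $\mathcal F_a^b$ be generated by $X_a,\dots,X_b$. The coefficients of absolute regularity are
\[
\beta(k)=E\sup\big\{|P(A\mid\mathcal F_{-\infty}^0)-P(A)|:A\in\mathcal F_k^\infty\big\}.
\]
We work under the hypothesis of \cite[Theorem 1(1)]{dw} with exponent zero.

\begin{definition}
Condition {\rm(A)} holds if $h$ is symmetric and degenerate and, for some $\delta>0$,
\begin{gather*}
\iint|h|^{2+\delta}dF\,dF<\infty,\qquad\sup_{k\ge1}E|h(X_0,X_k)|^{2+\delta}<\infty,\\
\sum_{k\ge1}k\,\beta(k)^{\frac{\delta}{2+\delta}}<\infty.
\end{gather*}
\end{definition}

Under (A), the long run covariance $\Gamma(f,g)=\sum_{k\in\Z}\Cov(f(X_0),g(X_k))$ is a semi-inner product on $L^{2+\delta}(F)$. Let $\mathcal H$ be the associated Hilbert space. By Lemma \ref{weight} below, $h$ defines an element of $\mathcal H\otimes\mathcal H$, that is, a self-adjoint Hilbert--Schmidt operator on $\mathcal H$.

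\begin{definition}\label{spec}
The spectrum of $h$ is the sequence $\lambda_1,\lambda_2,\dots$ of nonzero eigenvalues of this operator, counted with multiplicity and ordered by decreasing modulus. The drift of $h$ is $\kappa=\sum_{k\ge1}Eh(X_0,X_k)$.
\end{definition}

For i.i.d.\ data, $\kappa=0$ and the $\lambda_j$ are the eigenvalues of the integral operator with kernel $h$.

\section{Main Results}

Let $(\lambda_j)$ be any nonempty, finite or infinite sequence of nonzero reals with $|\lambda_1|\ge|\lambda_2|\ge\dots$ and $\sum\lambda_j^2<\infty$, and let $\kappa\in\R$. With independent Brownian motions $W_j$ put
\[
Z_t=\kappa t+\frac12\sum_j\lambda_j\big(W_j(t)^2-t\big).
\]
By scaling, the small deviation function of $Z$ is
\[
\phi(T)=-\log P(Z_1^*\le1/T)=-\log P(Z_T^*\le1).
\]
We assume that $Z_1$ takes both signs. Explicitly:
\[
\text{(B)}\qquad\text{not all $\lambda_j$ have the sign of $\kappa$, or }\ \sum_j|\lambda_j|>2|\kappa|.
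\]
This is automatic if $\kappa=0$, and hence for independent data.

A \emph{profile} on $[0,T]$ is a family $y=(y_j)$ of absolutely continuous functions with $y_j(0)=0$ and $m_j(t):=t+y_j(t)>0$ for $t>0$. Put
\[
e_y=\sum_j\frac{(y_j')^2}{8m_j},\qquad v_y=\sum_j\lambda_j^2m_j,\qquad I(y)=\int_0^T\Big(e_y+\frac{\pi^2}8v_y\Big)dt.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{abs}
\sum_j|\lambda_jy_j(t)|\le\int_0^T\sqrt{8e_yv_y}\,du\le2I(y).
\end{equation}
So $z_y(t)=\kappa t+\frac12\sum_j\lambda_jy_j(t)$ is defined when $I(y)<\infty$. Let
\[
J(T)=\inf\big\{I(y):|z_y|\le2\text{ on }[0,T]\big\}.
\]
One should think of $m_j(t)$ as the second moment of $W_j(t)$ given $Z_T^*\le1$. Then $e_y$ is the cost of imposing these moments, and $\pi^2v_y/8$ is the cost of confining the remaining oscillation. Finally let
\begin{equation}\label{g}
g(t)=\frac18\sup_u\Big\{\sum_j\Big(2\sqrt{1+\pi^2t^2\lambda_j^2-u\lambda_j}-2+u\lambda_j\Big)-2u\kappa\Big\},
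\end{equation}
where $u$ ranges over the reals for which all radicands are nonnegative. We write $a\asymp b$ if $a/b$ stays between two positive constants.

\begin{theorem}\label{th1}
Assume {\rm(B)}.
\begin{enumerate}
\item For every $\eta>0$ there is $C_\eta$ such that for all $T\ge1$
\[
|\phi(T)-J(T)|\le\eta J(T)+C_\eta T.
\]
\item As $T\to\infty$,
\[
\phi(T)\asymp\int_1^Tg(t)\,\frac{dt}t.
\]
\item There are $c,C>0$ with $cT\le\phi(T)\le CT^2$ for large $T$. If $\phi(T)/T\to\infty$, then $\phi(T)\sim J(T)$. This is the case whenever $\sum|\lambda_j|=\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th2}
Assume {\rm(A)}, and suppose that the spectrum of $h$ is nonempty and satisfies {\rm(B)} together with the drift of $h$. Put $T_n=\inf\{T\ge1:\phi(T)\ge\log\log n\}$. Then
\[
\liminf_{n\to\infty}\frac{T_n}{n}\,Q_n^*=1\qquad\text{a.s.}
\]
\end{theorem}

For a summable spectrum write $\tau=\sum_j\lambda_j-2\kappa$.

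\begin{theorem}\label{th3}
Under the assumptions of Theorem \ref{th2}, the following statements hold a.s.
\begin{enumerate}
\item Let the spectrum be finite and $\tau\ne0$. If $\lambda_*$ is the smallest modulus of an eigenvalue with the sign of $\tau$, then
\[
\liminf_{n\to\infty}\frac{\sqrt{\log\log n}}{n}\,Q_n^*=\frac\pi4\sqrt{\lambda_*|\tau|}.
\]
\item If the spectrum is finite and $\tau=0$, or if $0<\lambda_j\asymp j^{-a}$ with $a>1$, then
\[
0<\liminf_{n\to\infty}\frac{\log\log n}{n}\,Q_n^*<\infty.
\]
\item If the $j$-th largest positive eigenvalue and the $j$-th largest modulus of a negative eigenvalue are both asymptotic to $b/j$, where $b>0$, then
\[
\liminf_{n\to\infty}\frac{\log\log n}{n\log\log\log n}\,Q_n^*=\frac{\pi b}2.
\]
\item If $|\lambda_j|\asymp j^{-a}$ with $\frac12<a<1$, then
\[
0<\liminf_{n\to\infty}\frac{(\log\log n)^a}{n}\,Q_n^*<\infty.
\]
\end{enumerate}
\end{theorem}

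\noindent\textbf{Remark.} The ordinary LIL depends on the largest eigenvalue. Chung's LIL depends on the smallest one in (1), and only on the tail of the spectrum in (3). For Example \ref{ex1} with independent data of unit variance, the constant in (1) is $\pi/4$.

\medskip
\noindent\textbf{Remark.} When $\phi(T)\asymp T$, Theorem \ref{th1} gives the order of $\phi$ but not its exact asymptotics. We do not claim that the mixing rate in (A) is optimal. The strongly mixing sequences and the functionals of absolutely regular sequences considered in \cite{dw} are not treated here.

\section{An application to signed ranks and goodness of fit}

The constant in the ordinary LIL for a time series involves the long run covariance. For the signed rank statistic, the constant in Chung's LIL turns out not to.

\begin{corollary}
Suppose that $\sum_kk\beta(k)^a<\infty$ for some $a<1$. Suppose also that $(X_0,X_k)$ has a density $p_k$ with respect to $F\otimes F$, and that $\sum_{k\ge1}\|p_k-1\|_{L^2(F\otimes F)}<\infty$.
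\begin{enumerate}
\item Let $F$ be continuous and symmetric about $t$, and put
\[
Q_n=\sum_{1\le i<j\le n}\Big(1_{\{X_i+X_j\le2t\}}-\frac12\Big)-(n-1)\sum_{i=1}^n\Big(\frac12-F(X_i)\Big).
\]
Then
\[
\liminf_{n\to\infty}\frac{\log\log n}{n\log\log\log n}\,Q_n^*=\frac14\qquad\text{a.s.}
\]
\item If $F$ is uniform, the conclusion of Theorem \ref{th3}(2) holds for the Cram\'er--von Mises kernel and for the degenerate part of Gini's kernel.
\end{enumerate}
\end{corollary}

The assumptions cover independent data and, for instance, all strictly monotone transforms of stationary Gaussian AR(1) processes.

\begin{proof}
The kernels are bounded, so (A) holds. On the centered functions in $L^2(F)$, the form $\Gamma$ is given by the identity plus a compact operator. Hence $\Gamma^{1/2}={\rm Id}+R$ with $R$ compact. The spectrum of $h$ is that of $\Gamma^{1/2}K\Gamma^{1/2}$, where $K$ is the integral operator with kernel $h$.

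The singular values $s_j(K)$ are of exact order $j^{-1}$ or $j^{-2}$. Since $s_{2j-1}(RK)\le s_j(R)s_j(K)$, the operator $\Gamma^{1/2}K\Gamma^{1/2}-K$ has singular values $o(s_j(K))$. By Weyl's inequalities, the eigenvalues of each sign keep the asymptotics stated in Examples \ref{ex2} and \ref{ex3}.

Part (1) is now Theorem \ref{th3}(3) with $b=1/(2\pi)$. For the Cram\'er--von Mises kernel all $\lambda_j$ are positive, and
\[
\sum_j\lambda_j=\int_0^1\Gamma(1_{[0,t]},1_{[0,t]})\,dt=\frac16+2\kappa.
\]
So (B) holds and Theorem \ref{th3}(2) applies.
\end{proof}

\section{Preliminary results}

Positive constants $c,C$ may depend on the process, the kernel, $(\lambda_j)$ and $\kappa$. Constants $c_\eta,C_\eta$ may also depend on $\eta\in(0,\frac1{10})$.

The first three lemmas assume (A) and reduce the problem for $Q_n$ to one for $Z$. Put $r=2+\delta$ and $\rho(k)=\beta(k)^{\delta/r}$, with $\rho(0)=1$. By monotonicity $\rho(k)=O(k^{-2})$. We use Yoshihara's inequalities \cite{yosh} (see also \cite[Lemma 4.1]{dw}): $|Eh(X_0,X_k)|\le C\rho(k)$ for $k\ge1$, and
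\begin{equation}\label{yo}
|Eh(X_{i_1},X_{i_2})h(X_{i_3},X_{i_4})|\le C\rho(m)\qquad(i_1<i_2,\ i_3<i_4).
\end{equation}
Here $m$ is the larger of the first and the last gap between the four indices in increasing order.

\begin{lemma}\label{max}
Let $M\subset\{1,\dots,n\}$, and let $S$ be a set of pairs $i<j\le n$, each of which meets $M$. Then
\[
E\max_{k\le n}\Big(\sum_{(i,j)\in S,\ j\le k}h(X_i,X_j)\Big)^2\le C|M|\,n\log^2n.
\]
\end{lemma}

\begin{proof}
At most $C(m+1)|M|n$ quadruples meet $M$ and have a given value of $m$. So the left sides of \eqref{yo} sum to at most $C|M|n$ over $S\times S$. Split the range of $j$ into dyadic intervals, as in \cite{dw}. On each of the $O(\log n)$ levels, the second moments of the pieces add up to at most $C|M|n$. The Cauchy--Schwarz inequality over the levels finishes the proof.
\end{proof}

Let $\Gamma_p(f,g)=p^{-1}\Cov(\sum_{i\le p}f(X_i),\sum_{i\le p}g(X_i))$. The weights in the next lemma go back to Viennet \cite{vie}.

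\begin{lemma}\label{weight}
There is $w\in L^{r/\delta}(F)$, $w\ge1$, such that $\Gamma$ and $\Gamma_p$ are given by bounded nonnegative operators on $L^2(wF)$ with $\|\Gamma_p-\Gamma\|\le2/p$. The kernel $h$ defines a Hilbert--Schmidt operator $K$ on this space, of norm at most $C\|h\|_{L^r(F\otimes F)}$. The operators $\Lambda=\Gamma^{1/2}K\Gamma^{1/2}$ and $\Lambda_p=\Gamma_p^{1/2}K\Gamma_p^{1/2}$ satisfy $\|\Lambda_p-\Lambda\|_{HS}\le Cp^{-1/2}$, and the nonzero eigenvalues of $\Lambda$ are the $\lambda_j$.
\end{lemma}

\begin{proof}
Let $b_k$ be the sum of the $F$-densities of the two marginals of the measure $|P_{(X_0,X_k)}-F\otimes F|$. Then $0\le b_k\le4$ and $\int b_k\,dF\le4\beta(k)$, so $\|b_k\|_{r/\delta}\le4\rho(k)$. Moreover
\[
|\Cov(f(X_0),g(X_{\pm k}))|^2\le\int f^2b_k\,dF\int g^2b_k\,dF.
\]
Take $w=1+\sum_{k\ge1}kb_k$. Summing over $k$ gives the bounds on $\Gamma$ and $\Gamma_p-\Gamma$. H\"older's inequality gives the bound on $K$. We also have $\|\Gamma_p^{1/2}-\Gamma^{1/2}\|\le\|\Gamma_p-\Gamma\|^{1/2}$.

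Finally, $\Gamma^{1/2}$ embeds $\mathcal H$ isometrically in $L^2(wF)$. Hence the natural map from finite sums of products into $\mathcal H\otimes\mathcal H$ extends continuously to $L^r(F\otimes F)$, and under the embedding it sends $h$ to $\Lambda$.
\end{proof}

\begin{lemma}\label{inv}
There is $c>0$ such that for all large $n$ and all $x\ge0$
\[
P(Z_1^*\le x-n^{-c})-n^{-c}\le P(Q_n^*\le nx)\le P(Z_1^*\le x+n^{-c})+n^{-c}.
\]
\end{lemma}

\begin{proof}
Call a number small if it is $O(n^{-c})$ for some $c>0$. Call a random variable small if, for some $c>0$, its modulus exceeds $n^{-c}$ with probability $O(n^{-c})$. Put
\[
p=\lfloor n^{1/(1+3r/(2\delta))}\rfloor,\qquad q=\lfloor p^{7/8}\rfloor,\qquad N=\lfloor n/(p+q)\rfloor\asymp p^{3r/(2\delta)}.
\]
Take blocks $I_1,\dots,I_N\subset\{1,\dots,n\}$ of length $p$, separated by gaps of length $q$. By Lemma \ref{max}, the pairs meeting the complement of the blocks make a small contribution to $Q_n^*/n$. By Berbee's coupling \cite{ber}, the blocks agree with independent copies outside an event of probability $N\beta(q)$, which is small. So we may take the blocks to be independent.

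Let $f\in L^r(F)$ be centered. Let $\xi_1,\dots,\xi_N$ be independent, each distributed either as a block sum of $f$ or as a centered normal variable with the same variance. By Lemma \ref{weight} and the inequalities of Doob and Rosenthal,
\begin{equation}\label{ros}
\Big\|\max_k\Big|\sum_{i\le k}\xi_i\Big|\Big\|_r\le C\big(\sqrt{Np}+N^{1/r}p\big)\|f\|_r\le C\sqrt n\,\|f\|_r.
\end{equation}
Note also that $N(p/\sqrt n)^r\asymp(p^{r/\delta}/N)^{\delta/2}$ is small.

The sums of $h$ over the pairs inside one block are i.i.d.\ with mean $\kappa p+O(1)$. By Lemma \ref{max}, the running maximum inside a block has second moment $O(p^2\log^2p)$. By \eqref{ros}, applied conditionally with $f=h(\cdot,X_t)$, the variable
\[
\sum_{t\in I_j}\Big|\sum_{i<j}\sum_{u\in I_i}h(X_u,X_t)\Big|
\]
has $L^r$-norm at most $Cp\sqrt n$. Kolmogorov's inequality and union bounds over the blocks now show that $Q_n^*/n$ differs by a small variable from $\max_{k\le N}|\kappa kp+S_k|/n$, where
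\[
S_k=\sum_{i<j\le k}\ \sum_{u\in I_i,\,t\in I_j}h(X_u,X_t).
\]

Next we use Lindeberg's method for multilinear forms, as in Rotar' \cite{rot}. Let $W$ be a cylindrical Brownian motion on $L^2(wF)$, and put
\[
\tilde S_k=\int_0^{kp}\big\langle\Lambda_pW(p\lfloor t/p\rfloor),dW(t)\big\rangle.
\]
The following estimates depend on $h$ only through $\|h\|_{L^r(F\otimes F)}$. Taking conditional expectations on finite product partitions, and passing to the limit for fixed $n$, we may therefore assume $h(x,y)=\langle f(x),Bf(y)\rangle$. Here $B$ is a symmetric matrix and $f$ is a centered vector of bounded functions. Then $S_k=\sum_{i<j\le k}\langle\zeta_i,B\zeta_j\rangle$ with $\zeta_i=\sum_{t\in I_i}f(X_t)$. The variable $\tilde S_k$ is the same expression in independent Gaussian vectors with the same mean and covariance.

Replace the $\zeta_i$ by the Gaussian vectors one at a time. At each stage the vector $((\kappa kp+S_k)/n)_{k\le N}$ is affine in $\zeta_i$, with linear part
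\[
D_i(k)=n^{-1}1_{\{k\ge i\}}\sum_{j\le k,\ j\ne i}\langle\zeta_i,B\zeta_j\rangle.
\]
Since $E\langle\zeta_i,B\zeta_j\rangle^2=p^2\|\Lambda_p\|_{HS}^2$ for $i\ne j$, Doob's inequality gives $E\|D_i\|_\infty^2\le C/N$. Applying \eqref{ros} given $\zeta_i$ yields $E\|D_i\|_\infty^r\le C(p/\sqrt n)^r$. By H\"older's inequality, $\sum_iE\|D_i\|_\infty^{r'}$ is small for $r'=\min(r,3)$.

Given $x$ and $\epsilon$, compose a smooth cutoff with $a^{-1}\log\sum_k2\cosh(az_k)$, where $a=2\log(2N)/\epsilon$. This gives $\Psi:\R^N\to[0,1]$ which equals $1$ for $\|z\|_\infty\le x$ and $0$ for $\|z\|_\infty\ge x+\epsilon$. For $j\le3$ its $j$-th derivative has norm at most $C(\log N/\epsilon)^j$ as a form on $\ell^\infty$. The Taylor terms of order at most two have the same expectation before and after each replacement. So the total change in $E\Psi$ is at most $C(\log N/\epsilon)^{r'}\sum_iE\|D_i\|_\infty^{r'}$. This is small if $\epsilon=n^{-c}$ with $c$ sufficiently small.

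Finally, realize $Z_t$ as $\kappa t+\int_0^t\langle\Lambda W,dW\rangle$. By Lemma \ref{weight},
\[
E\max_{k\le N}|\kappa kp+\tilde S_k-Z_{kp}|^2\le C(n^2/p+np).
\]
We also have $E\sup_{u\le s\le t}|Z_s-Z_u|^4\le Cn^2(t-u)^2$ for $t\le n$, and $1-Np/n$ is small. Thus $(Z_n^*-\max_{k\le N}|Z_{kp}|)/n$ is small. As $Z_n^*/n$ has the law of $Z_1^*$, the lemma follows.
\end{proof}

From now on $(\lambda_j)$ and $\kappa$ are arbitrary subject to (B). We write $W=(W_j)$, $\Lambda x=(\lambda_jx_j)$, and $|\cdot|$ for the $\ell^2$-norm. We need three facts about a centered Gaussian vector or continuous process $G$ and closed symmetric convex sets $S,S'$:
\begin{itemize}
\item $P(G\in S+a)\le P(G\in S)$ (Anderson \cite{and});
\item $P(G\in S+a)\ge e^{-\|a\|^2/2}P(G\in S)$, where $\|a\|$ is the Cameron--Martin norm (Cameron--Martin formula and Jensen's inequality);
\item $P(G\in S\cap S')\ge P(G\in S)P(G\in S')$ (Royen \cite{roy}).
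\end{itemize}
For a Brownian motion $B$, stopping the martingale $e^{\pi^2t/8}\cos(\pi B_t/2)$ gives
\begin{equation}\label{bm}
P(B_t^*\le1)\ge e^{-\pi^2t/8}.
\end{equation}

The next lemma is our substitute for an independent clock. It is a log-concave analogue of Hajek's convex comparison theorem \cite{haj}.

\begin{lemma}\label{comp}
Let $\Sigma(t)$ be deterministic, continuous and positive definite, and let $p\ge1$. Let $Y$ be a continuous local martingale in $\R^d$, starting at $0$, with $d\langle Y\rangle_t=a_t\,dt$ and $p^{-1}\Sigma(t)\le a_t\le\Sigma(t)$. Let $G$ be the Gaussian martingale starting at $0$ with $d\langle G\rangle_t=\Sigma(t)\,dt$. If the sets $C_t$ are convex and $\{(t,\xi):\xi\in C_t\}$ is closed, then
\[
P(Y_t\in C_t\text{ for all }t\le T)\ge P(G_t\in C_t\text{ for all }t\le T)^p.
\]
\end{lemma}

\begin{proof}
Fix $t$, and let $f:\R^d\to[0,1]$ be log-concave and upper semicontinuous. Put $u(s,\xi)=Ef(\xi+G_t-G_s)$ for $s<t$. Unless it vanishes identically, $u$ is smooth and positive. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{pre}, $U=-\log u$ is convex in $\xi$. The heat equation reads
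\[
2\partial_sU=\langle\Sigma\nabla U,\nabla U\rangle-\tr(\Sigma\nabla^2U).
\]
Hence, by It\^o's formula, $u(s,Y_s)^p$ has drift
\[
\frac p2\,u^p\Big[\tr\big((\Sigma-a)\nabla^2U\big)+\big\langle(pa-\Sigma)\nabla U,\nabla U\big\rangle\Big]\ge0.
\]
This process is bounded, and its upper limit as $s\uparrow t$ is at most $f(Y_t)^p$. Thus the conditional expectation of $f(Y_t)^p$ given the past up to time $s$ is at least $u(s,Y_s)^p$. The function $1_{C_s}u(s,\cdot)$ is again log-concave and upper semicontinuous. Backward induction proves the inequality for any finite set of times. Now let these sets increase to a dense set.
\end{proof}

\begin{lemma}\label{tube}
Let $G$ be a real Gaussian martingale on $[t_0,T]$ with $G_{t_0}=0$ and continuous variance rate $v>0$. If $A>0$ is absolutely continuous, then
\[
-\log P(|G|\le A\text{ on }[t_0,T])\le C\Big(1+\int_{t_0}^T\Big(\frac v{A^2}+\frac{|A'|}A\Big)dt\Big),
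\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
By Anderson's inequality we may replace $v$ by $v+A|A'|$. Divide time into intervals on which $\int v/A^2=1/10$, prolonging the last one with constant $A$ and $v$. On such an interval $A$ stays within a factor $e^{1/10}$ of its initial value $a$, and the variance of the increment of $G$ is comparable to $a^2$. So from any point of $[-a/2,a/2]$, the process stays in $[-0.9a,0.9a]$ and ends in $[-0.4a,0.4a]$ with probability bounded below. Apply the Markov property.
\end{proof}

\begin{lemma}\label{step}
There is $s_0>0$ such that $\phi(T+s_0)\ge\phi(T)+1$ for all $T$.
\end{lemma}

\begin{proof}
Condition on the past up to time $T$ and on all $W_j$ with $j\ne1$. Then $|Z_{T+s_0}|\le1$ confines $W_1(T+s_0)$ to a set of Lebesgue measure at most $4|\lambda_1|^{-1/2}$. This has probability at most $1/e$ if $s_0$ is large.
\end{proof}

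\begin{lemma}\label{bridge}
Let $0<\Delta\le\eta/|\lambda_1|$, $D=W(t+\Delta)-W(t)$ and $\sigma=|\Lambda W(t)|$. Then
\begin{multline*}
-\log P\big(|Z|\le1\text{ on }[t,t+\Delta]\ \big|\ W(t),D\big)\\
\ge(1-7\eta)\frac{\pi^2}8\Delta\sigma^2-C_\eta\Delta|\Lambda D|^2-C_\eta.
\end{multline*}
\end{lemma}

\begin{proof}
We may assume $|\Lambda D|<\eta\sigma$, since otherwise the right side is negative for a suitable $C_\eta$. Write $W(t+s)=W(t)+sD/\Delta+b(s)$, where $b$ is a sequence of independent Brownian bridges on $[0,\Delta]$. Put $\nu=\Lambda W(t)/\sigma$, $\xi=\langle\nu,b\rangle$ and $b^\perp=b-\xi\nu$. Given $W(t)$ and $D$, the process $\xi$ is a Brownian bridge independent of $b^\perp$, and
\begin{gather*}
Z_{t+s}=z(s)+\alpha(s)\xi(s)+\tfrac12\langle\Lambda\nu,\nu\rangle\xi(s)^2,\\
\alpha(s)=\sigma+\tfrac s\Delta\langle\nu,\Lambda D\rangle+\langle\Lambda\nu,b^\perp(s)\rangle,
\end{gather*}
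where $z$ does not involve $\xi$.

Outside an event of probability at most
\[
4\exp\big(-2\eta^2\sigma^2/(\lambda_1^2\Delta)\big)\le4e^{-2\Delta\sigma^2},
\]
both $|\langle\Lambda\nu,b^\perp\rangle|$ and $|\lambda_1\xi|$ stay below $\eta\sigma$. In this range the derivative of $Z_{t+s}$ with respect to $\xi(s)$ is at least $(1-3\eta)\sigma$. Hence $|Z_{t+s}|\le1$ confines $\xi(s)$ to an interval of length $2x$ which is determined by $b^\perp$, where $x=1/((1-3\eta)\sigma)$.

By Anderson's inequality, this happens for all $s$ with probability at most $P(\xi_\Delta^*\le x)$. Kolmogorov's formula for the Brownian bridge bounds the latter by $C_\eta\exp(-(1-\eta)\pi^2\Delta/(8x^2))$.
\end{proof}

The last two lemmas are deterministic. For a positive sequence $x=(x_j)$ put
\begin{gather*}
\E_t(x)=\frac18\sum_j\Big(\frac{(x_j-1)^2}{x_j}+\pi^2t^2\lambda_j^2x_j\Big),\\
R(x)=\sum_j(x_j-1-\log x_j),\qquad\ell(x)=\kappa+\frac12\sum_j\lambda_j(x_j-1).
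\end{gather*}
The last series converges absolutely if $\E_t(x)<\infty$. The functions $\E_t$ and $R$ are convex, and
\begin{equation}\label{R}
\sum_j(\sqrt{x_j}-1)^2\le R(x)\le8\E_t(x).
\end{equation}
By (B), there are positive sequences $x^\circ,x^+,x^-$, each differing from $1$ in finitely many places, with $\ell(x^\circ)=0$ and $\ell(x^-)<0<\ell(x^+)$.

\begin{lemma}\label{static}
\begin{enumerate}
\item $g(t)=\inf\{\E_t(x):\ell(x)=0\}$.
\item $J(T)\ge\int_1^Tg(t)\,dt/t-CT$ for $T\ge1$.
\item Let $0<\theta\le1$ and $t_i=e^{i\theta}/(1+2|\kappa|)$, and let $N$ be the first index with $t_N\ge T$. Let $x^0=(1,1,\dots)$ and $\ell(x^i)=0$ for $1\le i\le N$. Then
\[
J(T)\le C+\theta e^{2\theta}\sum_{i=0}^N\E_{t_i}(x^i)+\frac C\theta\sum_{i=0}^NR(x^i).
\]
\end{enumerate}
In particular $J(T)+T\asymp\int_1^Tg(t)\,dt/t$ as $T\to\infty$, and $J(T)\le CT^2$ for $T\ge1$.
\end{lemma}

\begin{proof}
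The function $a\mapsto\inf\{8\E_t(x):\ell(x)=a\}$ is convex and finite near $0$, so it has a subgradient at $0$. Its value at $0$ is therefore $\sup_u\inf_x(8\E_t(x)-2u\ell(x))$. Minimizing in each coordinate gives \eqref{g}, which proves (1).

For a profile with $I(y)<\infty$ put $x_j(t)=m_j(t)/t$. The Cauchy--Schwarz inequality shows that $x_j(t)\to1$ as $t\to0$. Expanding $(y_j')^2=(x_j-1+tx_j')^2$ gives
\begin{equation}\label{ident}
I(y)=\int_0^T\Big(\E_t(x(t))+\sum_j\frac{(tx_j')^2}{8x_j}\Big)\frac{dt}t+\frac14R(x(T)).
\end{equation}
If $|z_y|\le2$, then $|\ell(x(t))|\le2/t$. Mixing $x(t)$ with $x^+$ or $x^-$, with weight at most $C/t$, makes $\ell$ vanish. Hence $g(t)\le\E_t(x(t))+Ct$ for $t\ge1$, and (2) follows.

For (3), let $x(t)=x^0$ on $[0,t_0]$. On $[t_i,t_{i+1}]$ let
\[
x(t)=(1-\psi)x^i+\psi x^{i+1},\qquad\psi=\sin^2\Big(\frac\pi{2\theta}\log\frac t{t_i}\Big).
\]
The corresponding profile has $|z_y|\le2$. Moreover
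\[
\frac{(tx_j')^2}{x_j}\le\frac{\pi^2}{\theta^2}\,\frac{(x_j^{i+1}-x_j^i)^2}{x_j^{i+1}+x_j^i}\le\frac{2\pi^2}{\theta^2}\Big(\sqrt{x_j^{i+1}}-\sqrt{x_j^i}\Big)^2.
\]
Now (3) follows from \eqref{ident}, \eqref{R} and convexity.

By (1), $g$ is nondecreasing, $g(at)\le a^2g(t)$ for $a\ge1$, and $g(t)\le\E_t(x^\circ)\le Ct^2$ for $t\ge1$. Taking $u=0$ in \eqref{g} gives
\begin{equation}\label{glow}
g(t)\ge\frac14\sum_j\Big(\sqrt{1+\pi^2t^2\lambda_j^2}-1\Big)\ge ct\qquad(t\ge1).
\end{equation}
The final assertions follow from (2), and from (3) with $\theta=1$ and nearly optimal $x^i$.
\end{proof}

Given $\eta$ and a large $T$, let $B_0=\{j:|\lambda_j|\le T^{-9}\}$. Group the other indices according to the sign of $\lambda_j$ and the integer part of $\log|\lambda_j|/\log(1+\eta)$. This gives nonempty \emph{bands} $B_1,\dots,B_d$ with $d\le C_\eta\log T$. Let $j_k\in B_k$ maximize $|\lambda_j|$. Then $\sum_k|\lambda_{j_k}|^{1/2}\le C_\eta$.

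\begin{lemma}\label{reg}
Let $t_0=1/T$. For large $T$ there is a profile $y$ on $[0,T]$ such that
\begin{enumerate}
\item $y=0$ on $[0,t_0]$, and $z_y=\kappa t_0$ on $[t_0,T]$;
\item $m_j\ge t_0$ on $[t_0,T]$ for all $j$, and $\sum_{k=1}^d\int_{t_0}^Tdt/m_{j_k}\le C_\eta T$;
\item $I(y)\le J(T)+C_\eta T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a profile $\bar y$ with $I(\bar y)\le J(T)+1$ and $|\bar z|\le2$, where $\bar z=z_{\bar y}$. Put $\bar m_j=t+\bar y_j$. For $t<0$ put $\bar y_j=\bar m_j=0$ and $\bar z(t)=\kappa t$.

Let $t_1\ge1$ be a constant to be chosen. Put $\mu_j(t)=\min((t-t_1)_+,|\lambda_j|^{-1/2})$ if $j$ is one of the $j_k$, and $\mu_j=0$ otherwise. Let $\chi=0$ on $[0,t_1]$, and for $t\ge t_1$ let
\[
\chi(t)=\frac\kappa2+\int_0^1\bar z(t-t_1-s)\,ds+\frac12\sum_j\lambda_j\mu_j(t).
\]
Then $\chi$ is continuous and $|\chi|+|\chi'|\le C_\eta$, with a bound that does not depend on $t_1$. Define
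\[
y_j(t)=(x_j^\circ-1)(t\wedge t_1-t_0)_++\mu_j(t)-\frac{2\chi(t)}{\lambda_1}1_{\{j=1\}}+\int_0^1\bar y_j(t-t_1-s)\,ds.
\]
Substitution gives (1).

On $[t_0,t_1]$ we have $m_j=t_0+x_j^\circ(t-t_0)$. So $[0,t_1]$ contributes $O(\log T)$ to $I(y)$, and $\int_{t_0}^{t_1}dt/m_j=O(\log T)$ uniformly in $j$. For $t\ge t_1$ put
\[
a_j(t)=t_0+x_j^\circ(t_1-t_0)+\mu_j(t)-\frac{2\chi(t)}{\lambda_1}1_{\{j=1\}}.
\]
Choose $t_1=t_1(\eta)$ so large that $1+\mu_j\le a_j$ for all $j$. Then also $a_j\le C_\eta+\mu_j$, and
\[
0\le m_j(t)-a_j(t)-\int_0^1\bar m_j(t-t_1-s)\,ds\le1.
\]
Since $\int_{t_1}^Tdt/(1+\mu_{j_k})\le\log(1+T)+T|\lambda_{j_k}|^{1/2}$, this proves (2). By the Cauchy--Schwarz inequality, with $0/0=0$,
\[
\frac{y_j'(t)^2}{m_j(t)}\le\frac{a_j'(t)^2}{a_j(t)}+\int_0^1\frac{(\bar y_j')^2}{\bar m_j}(t-t_1-s)\,ds.
\]
Now (3) follows from $\sum_j\int_{t_1}^T(a_j')^2/a_j\le C_\eta T+d\log(1+T)$ and $\sum_j\lambda_j^2(a_j+1)\le C_\eta$.
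\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{th1}]
Since $\phi$ and $J$ are nondecreasing, it suffices to consider $T$ that is large in terms of $\eta$.

\medskip
\emph{Upper bound for $\phi$.} We force each band to follow a nearly optimal profile. This fixes the volatility up to a factor close to $1$, so that Lemma \ref{comp} applies.

Take $y$ from Lemma \ref{reg}, and note that $I(y)\le C_\eta T^2$. Let $B$ be a Brownian motion independent of $W$. For $0\le k\le d$ put
\begin{align*}
M_k(t)&=\frac12\sum_{j\in B_k}\lambda_j(W_j(t)^2-t)+1_{\{k=0\}}T^{-2}B_t,&c_k&=\frac12\sum_{j\in B_k}\lambda_jy_j,\\
\sigma_k^2&=\sum_{j\in B_k}\lambda_j^2W_j^2+1_{\{k=0\}}T^{-4},&v_k&=\sum_{j\in B_k}\lambda_j^2m_j+1_{\{k=0\}}T^{-4}.
\end{align*}
The $M_k$ are orthogonal martingales with $d\langle M_k\rangle=\sigma_k^2\,dt$. For $k\ge1$ put $A_k=\frac12\sum_{j\in B_k}|\lambda_j|m_j$.

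The eigenvalues in a band have the same sign, and their ratios are at most $1+\eta$. Therefore $|M_k-c_k|\le2\eta A_k$ implies
\begin{equation}\label{vol}
(1-3\eta)v_k\le\sigma_k^2\le(1+4\eta)v_k.
\end{equation}
For $k=0$ consider the martingale $V_t=\sum_{j\in B_0}\lambda_j^2(W_j(t)^2-t)$. We have
\[
E\exp(\pm T^8V_T)\le\exp\Big(2T^{18}\sum_{j\in B_0}\lambda_j^4\Big)\le C,
\]
so $P(V_T^*\ge T^{-5})\le Ce^{-T^3}$. By \eqref{abs}, $|\sum_{j\in B_0}\lambda_j^2y_j|\le C_\eta T^{-7}$. Hence \eqref{vol} holds for $k=0$ whenever $|V_t|\le T^{-5}$.

Let $E_0$ be the event that $Z_{t_0}^*\le\eta$ and $|M_k(t_0)|\le\frac\eta2A_k(t_0)$ for all $k\ge1$. The conditions on the bands are independent. Each of them has probability at least $c_\eta$: for $|B_k|\ge32/\eta^2$ use Chebyshev's inequality, and for smaller bands require $|W_j(t_0)^2/t_0-1|\le\eta/2$ for every $j\in B_k$. Also $P(Z_{t_0}^*>\eta)=P(Z_1^*>\eta T)\le Ce^{-c\eta T}$. Thus $P(E_0)\ge T^{-C_\eta}$.

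Let $G=(G_0,\dots,G_d)$ be a Gaussian martingale, independent of $W$ and $B$, which starts from $0$ at time $t_0$ and has independent coordinates with variance rates $(1+4\eta)v_k$. Let $\zeta$ be the first time $t\ge t_0$ at which $|V_t|\ge T^{-5}$, or $|M_k-c_k|\ge2\eta A_k$ for some $k\ge1$. Let $Y=M-M(t_0)$ up to time $\zeta$, and continue $Y$ with the increments of $G$ afterwards. Define
\[
C_t=\Big\{\xi:\Big|\sum_{k=0}^d(\xi_k-c_k(t))\Big|\le1-2\eta,\ \ |\xi_k-c_k(t)|\le\eta A_k(t)\text{ for }k\ge1\Big\},
\]
and write $Y\in\mathcal C$ if $Y_t\in C_t$ for all $t\in[t_0,T]$.

Suppose that $E_0$ occurs, that $Y\in\mathcal C$ and that $V_T^*<T^{-5}$. Since $A_k(t)\ge A_k(t_0)$, we then have $\zeta>T$. By Lemma \ref{reg}(1), $\sum_kc_k(t)=-\kappa(t-t_0)$, and so
\[
Z_t=Z_{t_0}+\sum_{k=0}^d(Y_k(t)-c_k(t))-T^{-2}(B_t-B_{t_0}).
\]
The last term stays below $\eta$ in modulus outside an event of probability $2e^{-\eta^2T^3/2}$. By \eqref{vol} we may apply Lemma \ref{comp}, conditionally on the past at time $t_0$, with $p=(1+4\eta)/(1-3\eta)$. This gives
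\begin{equation}\label{low}
e^{-\phi(T)}\ge T^{-C_\eta}P(G\in\mathcal C)^p-Ce^{-c_\eta T^3}.
\end{equation}

It remains to estimate a Gaussian probability. As in Li \cite{li}, a correlation inequality lets us keep the sharp constant. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sum_{k=0}^d\frac{(c_k')^2}{2v_k}\le e_y.
\end{equation}
Shifting $G$ by $(c_k)$, and then using Royen's inequality and \eqref{bm}, we obtain
\begin{align*}
-\log P(G\in\mathcal C)\le{}&\int_{t_0}^Te_y\,dt+\frac{1+4\eta}{(1-2\eta)^2}\,\frac{\pi^2}8\int_{t_0}^T(v_y+T^{-4})\,dt\\
&-\sum_{k=1}^d\log P(|G_k|\le\eta A_k\text{ on }[t_0,T]).
\end{align*}
We bound the last sum by Lemma \ref{tube}. From $v_k\le2|\lambda_{j_k}|A_k$ and $2A_k\ge|\lambda_{j_k}|m_{j_k}$ we get $v_k/A_k^2\le4/m_{j_k}$. So $\sum_k\int v_k/A_k^2\le C_\eta T$ by Lemma \ref{reg}(2). Next, $A_k'\ge-|c_k'|$, and \eqref{abs} gives $\log(A_k(T)/A_k(t_0))\le C_\eta\log T$. Hence, by \eqref{cs},
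\[
\sum_{k=1}^d\int_{t_0}^T\frac{|A_k'|}{A_k}\le C_\eta\log^2T+2\sum_{k=1}^d\int_{t_0}^T\frac{|c_k'|}{\sqrt{v_k}}\,\frac{\sqrt{v_k}}{A_k}\le C_\eta\big(T+\sqrt{TI(y)}\big).
\]
Altogether $-\log P(G\in\mathcal C)\le(1+C\eta)I(y)+C_\eta T$. This is $O(T^2)$, so the last term in \eqref{low} is negligible, and
\begin{equation}\label{up}
\phi(T)\le(1+C\eta)J(T)+C_\eta T.
\end{equation}

\medskip
\emph{Lower bound for $\phi$.} Let $E_*=\{Z_T^*\le1\}$, which has positive probability by \eqref{up}. Let $P'=P(\cdot\mid E_*)$, with expectation $E'$. Let $H(t)$ be the relative entropy of $P'$ with respect to $P$ on the past of $W$ up to time $t$. The density process is a bounded continuous martingale. So $H$ is continuous and nondecreasing, with $H(0)=0$ and $H(T)=\phi(T)$.

For $L\ge1$ and $0<\Delta\le\min(1,\eta/|\lambda_1|)$ choose a deterministic partition $0=t_0<\dots<t_N=T$ with
\[
\Delta_i:=t_{i+1}-t_i\le\Delta,\qquad H(t_{i+1})-H(t_i)\le L,\qquad N\le\frac{\phi(T)}L+\frac T\Delta+1.
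\]
Put $D_i=W(t_{i+1})-W(t_i)$, with coordinates $D_{ij}$. For a function $\Xi$ of $D_i$, Jensen's inequality gives $E'\Xi\le L+\log Ee^\Xi$. Apply this to small multiples of $|\Lambda D_i|^2/\Delta_i$ and of $\pm\sum_j\lambda_j(D_{ij}^2/\Delta_i-1)$. We find that
\begin{equation}\label{incr}
E'|\Lambda D_i|^2+\Big|E'\sum_j\lambda_j(D_{ij}^2-\Delta_i)\Big|\le C\Delta L\le1,
\end{equation}
provided $\Delta$ is small in terms of $L$.

Let $\mathcal G=\sigma(W(t_0),\dots,W(t_N))$, and let $\tilde P$ have density $P(E_*\mid\mathcal G)/P(E_*)$ with respect to $P$. It agrees with $P'$ on $\mathcal G$, and between the partition points it fills in independent Brownian bridges. Its relative entropy $\tilde H$ with respect to $P$ satisfies
\[
\phi(T)=\tilde H-E'\log P(E_*\mid\mathcal G).
\]
The conditional probability factorizes over the intervals. Lemma \ref{bridge} and \eqref{incr} therefore give
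\begin{equation}\label{split}
\phi(T)\ge\tilde H+(1-7\eta)\frac{\pi^2}8\sum_i\Delta_iE'|\Lambda W(t_i)|^2-C_\eta(T+N).
\end{equation}

Define $m_j(t)=\tilde EW_j(t)^2$ and $y_j(t)=m_j(t)-t$. Let $\tilde H_j$ be the relative entropy of the law of $W_j$ under $\tilde P$ with respect to Wiener measure. Since $P$ is a product measure, $\tilde H\ge\sum_j\tilde H_j$. By F\"ollmer's formula \cite{fol}, under $\tilde P$ the process $W_j$ is a Brownian motion plus an adapted drift $\int\gamma_j\,dt$, and $\tilde H_j=\frac12\int_0^T\tilde E\gamma_j^2\,dt$. It\^o's formula gives $y_j'=2\tilde E[W_j\gamma_j]$, so $(y_j')^2\le4m_j\tilde E\gamma_j^2$. Thus $y$ is a profile, and
\[
\tilde H\ge\int_0^Te_y\,dt.
\]
For $t=t_i+u\Delta_i$ with $0\le u\le1$, the formula for the second moment of a Brownian bridge and \eqref{incr} give
\begin{align*}
v_y(t)&\le E'|\Lambda(W(t_i)+uD_i)|^2+C\le(1+\eta)E'|\Lambda W(t_i)|^2+C_\eta,\\
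z_y(t)&=(1-u)E'Z_{t_i}+uE'Z_{t_{i+1}}-\frac{u(1-u)}2E'\sum_j\lambda_j(D_{ij}^2-\Delta_i).
\end{align*}
In particular $|z_y|\le2$, so $I(y)\ge J(T)$. Now \eqref{split} yields
\[
\phi(T)\ge(1-C\eta)J(T)-C_\eta\Big(T+\frac{\phi(T)}L+\frac T\Delta+1\Big),
\]
where $C_\eta$ does not depend on $L$ or $\Delta$. Choose $L=1+C_\eta/\eta$, and then choose $\Delta$. Together with \eqref{up}, and after renaming $\eta$, this proves (1).

\medskip
\emph{Parts (2) and (3).} Lemma \ref{step} gives $\phi(T)\ge cT$ for large $T$. With (1) this implies $\phi(T)\asymp J(T)+T$. So (2) and the bound $\phi(T)\le CT^2$ follow from Lemma \ref{static}. If $\phi(T)/T\to\infty$, then (1) gives $\phi\sim J$. If $\sum|\lambda_j|=\infty$, then $g(t)/t\to\infty$ by \eqref{glow}, and hence $\phi(T)/T\to\infty$ by (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The sequence $T_n$ is nondecreasing. By Theorem \ref{th1}(3), $c\sqrt{\log\log n}\le T_n\le C\log\log n$ for large $n$. Fix $\theta>1$.

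First let $n_k=\lfloor\theta^k\rfloor$. By Lemma \ref{step},
\[
\phi(\theta^2T_n)\ge\phi(\theta T_n)+c'T_n-1\ge\log\log n+c'T_n-1,
\]
where $c'>0$ depends on $\theta$. So Lemma \ref{inv} gives, for large $k$ and with constants depending on $\theta$,
\[
P\Big(Q_{n_k}^*\le\frac{n_k}{\theta^3T_{n_k}}\Big)\le e^{-\phi(\theta^2T_{n_k})}+n_k^{-c}\le\frac Ck\,e^{-c\sqrt{\log k}}+n_k^{-c}.
\]
This is summable. For $n_k\le n\le n_{k+1}$ we have $T_nQ_n^*/n\ge T_{n_k}Q_{n_k}^*/n_{k+1}$. By the Borel--Cantelli lemma, $\liminf T_nQ_n^*/n\ge\theta^{-4}$ a.s.

Now let $n_k=k^{10k}$, and put
\[
R_k=\max_{n\le n_k}\Big|\sum_{2n_{k-1}<i<j\le n}h(X_i,X_j)\Big|,\qquad E_k=\{R_k\le\theta^2n_k/T_{n_k}\}.
\]
By stationarity, $R_k$ is stochastically smaller than $Q_{n_k}^*$. Lemma \ref{inv} and the definition of $T_n$ give, for large $k$,
\[
P(E_k)\ge e^{-\phi(T_{n_k}/\theta)}-n_k^{-c}\ge\frac1{10k\log k}-n_k^{-c}.
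\]
Hence $\sum P(E_k)=\infty$. Moreover $E_k\in\mathcal F_1^{n_k}$, and
\[
\sum_kE\big|P(E_k\mid\mathcal F_1^{n_{k-1}})-P(E_k)\big|\le\sum_k\beta(n_{k-1})<\infty.
\]
By L\'evy's conditional Borel--Cantelli lemma, $E_k$ occurs infinitely often a.s.

Finally, Lemma \ref{max} with $M=\{1,\dots,2n_{k-1}\}$ shows that
\[
P\big(|Q_{n_k}^*-R_k|>n_k/k\big)\le Ck^2\,\frac{n_{k-1}}{n_k}\log^2n_k\le Ck^{-6}\log^2k.
\]
This is summable, and $T_{n_k}/k\to0$. Therefore $\liminf T_nQ_n^*/n\le\theta^2$ a.s. Let $\theta\downarrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
By Theorem \ref{th2} it suffices to find the growth of $\phi$. For a summable spectrum, the condition $\ell(x)=0$ reads $\sum\lambda_jx_j=\tau$. Below, $x$ need only be specified for large $t$, since $x^\circ$ can be used for bounded $t$.

(1) By (B), some eigenvalue has the sign of $\tau$. If $|z_y|\le2$, then $|\sum\lambda_jm_j(t)-\tau t|\le4$, and so $v_y(t)\ge\lambda_*(|\tau|t-4)$. Hence
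\[
J(T)\ge\frac{\pi^2}{16}\lambda_*|\tau|T^2-CT.
\]
Conversely, take one index whose eigenvalue has modulus $\lambda_*$ and the sign of $\tau$. Put $x_j=\epsilon$ at all other indices, and determine the remaining coordinate from $\ell(x)=0$. Then $\sum\lambda_j^2x_j=\lambda_*|\tau|+O(\epsilon)$. Apply Lemma \ref{static}(3) with $x^i=x$ for $i\ge1$. Let $T\to\infty$, and then let $\theta,\epsilon\to0$. This gives the matching upper bound. By Theorem \ref{th1}(1), $\phi(T)\sim\frac{\pi^2}{16}\lambda_*|\tau|T^2$, and the assertion follows.

In the remaining cases we use $\hat x_j=\min(1,1/(\pi t|\lambda_j|))$, for which
\begin{equation}\label{hat}
\E_t(\hat x)\le\frac{\pi t}4\sum_{\pi t|\lambda_j|>1}|\lambda_j|+\frac{\pi^2t^2}8\sum_{\pi t|\lambda_j|\le1}\lambda_j^2.
\end{equation}

(2) If the spectrum is finite and $\tau=0$, then $x=x^\circ/t$ has $\ell(x)=0$ and $\E_t(x)=O(t)$. If $0<\lambda_j\asymp j^{-a}$ with $a>1$, then $\tau>0$ by (B), while $\E_t(\hat x)=O(t)$ and $\sum\lambda_j\hat x_j\to0$. To make $\ell$ vanish, add a positive amount of order $t$ to one coordinate with $\hat x_j=1$ and $\lambda_j\asymp1/t$. This increases $\E_t$ by $O(t)$. In both cases $g(t)\asymp t$ by \eqref{glow}, so $\phi(T)\asymp T$.

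(3) The right side of \eqref{hat} and the middle term of \eqref{glow} are both asymptotic to $\frac{\pi b}2t\log t$. Further,
\[
R(\hat x)\le\sum_j\log^+(\pi t|\lambda_j|)=O(t).
\]
Also $\ell(\hat x)=o(\log t)$, because the contributions of the two signs cancel to leading order. To make $\ell$ vanish, add a nonnegative amount $o(t\log t)$ to one coordinate with $\hat x_j=1$, $|\lambda_j|\asymp1/t$ and $\lambda_j$ of the appropriate sign. This changes $\E_t$ and $R$ by $o(t\log t)$.

Parts (2) and (3) of Lemma \ref{static}, with $T\to\infty$ and then $\theta\to0$, give $J(T)\sim\frac{\pi b}2T\log T$. By Theorem \ref{th1} the same holds for $\phi$. Thus
\[
T_n\sim\frac2{\pi b}\,\frac{\log\log n}{\log\log\log n}.
\]

(4) Put $N=t^{1/a}$. By \eqref{glow}, $g(t)\ge cN$. By \eqref{hat}, $\E_t(\hat x)\le CN$. Also $|\ell(\hat x)|\le CN^{1-a}$. Choose $C_1$ so that $\hat x_j=1$ for $j\ge C_1N$. Then choose $C_2$ so large that
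\[
\sum_{C_1N\le j\le C_2N}|\lambda_j|\ge4|\ell(\hat x)|.
\]
Adding $\epsilon\,{\rm sgn}(\lambda_j)$ to these coordinates, for a suitable $|\epsilon|\le\frac12$, makes $\ell$ vanish and increases $\E_t$ by $O(N)$. Hence $g(t)\asymp t^{1/a}$, and $\phi(T)\asymp T^{1/a}$ by Theorem \ref{th1}(2).
\end{proof}

\end{document}
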